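\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\WD}{\mathcal{WD}}
\newcommand{\E}{\mathbb{E}}

\title{Computing Leximin Core Payments with $\Theta(k\log\log k)$ Truncated-Bid Queries: Randomized Algorithm and Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bidder-leximin-optimal (BLO) rule of Cheng et al.\ prices a combinatorial auction by choosing the core outcome that is best for the bidders in the leximin order. Their algorithm finds this outcome with at most $k(k+1)/2+1$ queries to a winner determination oracle, where $k$ is the number of winners. We determine the randomized complexity of the problem in the standard model, in which bids are accessed through winner determination on truncated bids and ties are broken by an arbitrary fixed rule. We give an algorithm that always returns the exact BLO outcome and makes $O(k\log\log k)$ queries, in expectation and with high probability. We also prove that every bounded-error randomized algorithm in this model needs $\Omega(k\log\log k)$ expected queries on some auction.
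\end{abstract}

\section{Introduction}

A combinatorial auction (CA) lets bidders compete for bundles of items. After choosing an allocation of maximum welfare, the seller must set the payments. Core-selecting payment rules \cite{DR} set them so that no group of bidders can offer the seller a better deal. The core usually contains many outcomes. Cheng et al.\ \cite{Cheng} proposed choosing among them by the leximin principle: make the smallest bidder utility as large as possible, then the second smallest, and so on. This is the bidder-leximin-optimal (BLO) rule.

The core has exponentially many constraints, and pricing algorithms learn about them by solving winner determination problems. Each problem is obtained from the original one by \emph{truncation}, that is, by lowering all the bids of each bidder by a chosen amount. These problems are NP-hard, so the cost of an algorithm is measured by how many of them it solves. For $k$ winners, the WF-CGS-CR algorithm of Cheng et al.\ computes the exact BLO outcome with at most $k(k+1)/2+1$ such queries and $O(k^5)$ additional time \cite[Theorem~4]{Cheng}. Vickrey--Clarke--Groves (VCG) payments need only $k+1$ queries.

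We show that for randomized algorithms the correct order is $k\log\log k$. Our contributions\footnote{Complete proofs are in the appendix.} are the following.
\begin{itemize}
\item[1.] We give a randomized algorithm, RWF, that always returns the exact BLO outcome. For arbitrary nonnegative real bids and any fixed tie-breaking rule of the oracle, it makes $O(k\log\log k)$ truncated-bid queries and $O(k^2\log\log k)$ further arithmetic operations, in expectation and with high probability (Theorem~\ref{thm:upper}).
\item[2.] We prove that any algorithm that sees the bids only through truncated-bid queries, and is correct with probability at least $2/3$, needs $\Omega(k\log\log k)$ expected queries in the worst case (Theorem~\ref{thm:lower}). In this model RWF is therefore optimal up to a constant factor, and BLO payments are asymptotically harder to compute than VCG payments.
\end{itemize}

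\section{Related Work}

Day and Raghavan \cite{DR} used winner determination on truncated bids to generate violated core constraints. Niazadeh et al.\ \cite{Fast} formalized this oracle and introduced water-filling for core pricing. For $n$ bidders and normalized bids, their Fast Core algorithm finds an $\epsilon$-approximately bidder-optimal outcome with $O(n\log(n/\epsilon))$ queries. Cheng et al.\ \cite{Cheng} made each water-filling step exact and reused constraints between steps. Their quadratic bound is the best published bound for the exact BLO outcome that we know of.

The search subroutine of \cite{Cheng} is an instance of the Newton--Dinkelbach method \cite{Dink}. We keep both water-filling and the Newton step, and one of our estimates is Radzik's inequality \cite{Radzik}, applied across water-filling steps. Dadush et al.\ \cite{DKNV} accelerate Newton's method by extra queries on the search line. Our extra queries leave that line in random directions.

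The bottleneck description of max-min fairness comes from network flow control \cite{BG}. Our rule for choosing directions adapts exponential weights for adversarial dueling bandits \cite{GUC}, with a floor on the weights as in algorithms for shifting experts \cite{LW}. Our lower bound hides information in a chain of pieces that must be uncovered in order, an idea familiar from convex optimization \cite{NY}. We prove the versions of these tools that we need.

\section{Preliminaries}

Let $N$ be the set of bidders. Bidder $i$ submits a nonnegative bid $b_i(\cdot)$ for each bundle, with $b_i(\emptyset)=0$. For $S\subseteq N$, let $w(S)$ be the maximum welfare of an allocation to the bidders in $S$. Fix an optimal allocation, let $W$ be its set of winners, and put $k=|W|$. A winner pays its winning bid minus its utility, so it suffices to compute utilities. We write $x(T)=\sum_{i\in T}x_i$ and $\Lambda=\lceil\log_2k\rceil$. Since our bounds are asymptotic, we assume throughout that $k$ exceeds a sufficiently large constant.

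\subsection{The Core and the BLO Payment Rule}

Losers have utility zero in every core outcome. In terms of the winners' utilities, the core is
\[
\{x\in\mathbb R_{\ge0}^W:\ x(T)\le c(T)\ \text{ for all }T\subseteq W\},\qquad c(T)=w(N)-w(N\setminus T).
\]
The \emph{violation} of $T$ at $x$ is $x(T)-c(T)$. The set $T$ is \emph{tight} if its violation is zero.

\begin{definition}[BLO outcome \cite{Cheng}]
The BLO outcome $x^*$ is the core vector whose entries, sorted in increasing order, are lexicographically largest. We call $x_i^*$ the \emph{level} of winner $i$.
\end{definition}

A \emph{bottleneck} of $i$ at $x$ is a tight set $T\ni i$ such that $x_j\le x_i$ for all $j\in T$.

\begin{lemma}[cf.\ \cite{BG}]\label{lem:bottleneck}
A core vector is the BLO outcome if and only if every winner has a bottleneck at it.
\end{lemma}

\subsection{Winner Determination Oracle}

\begin{definition}[$\WD$]
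The oracle $\WD$ works as follows.\\
\textbf{Input:} a truncation vector $\pi\in\mathbb R_{\ge0}^N$.\\
\textbf{Output:} the maximum welfare under the bids $\max(b_i(\cdot)-\pi_i,0)$, and the set of bidders who obtain positive truncated value in an optimal allocation.\\
Ties are broken by an arbitrary fixed rule, so that for each auction the output is a function of $\pi$.
\end{definition}

This is the oracle of \cite{Fast}. The oracle in \cite{Cheng} is defined on arbitrary bid profiles, but WF-CGS-CR submits only truncations. The query $\pi=0$ gives $W$ and $w(N)$. Further queries have the following known interpretation.

\begin{lemma}[cf.\ \cite{DR,Fast}]\label{lem:oracle}
For any $x\in\mathbb R_{\ge0}^W$, one query to $\WD$ yields a set $T\subseteq W$ of maximum violation at $x$, together with $c(T)$.
\end{lemma}

We call this set the \emph{answer at $x$}.

\section{A Randomized Exact Algorithm for the BLO Payment Rule}

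RWF has three components. \textbf{Recursive water-filling} locates the levels by repeatedly cutting intervals. A \textbf{group probe subroutine} supplies cut points that can skip many Newton steps. A \textbf{duel strategy} decides which group to probe. The whole procedure is Algorithm~\ref{alg}.

\subsection{Recursive Water-filling}

Each winner is \emph{active} or \emph{frozen}, and $A$ denotes the current active set. The state is \emph{valid at $l$} if every frozen winner has been assigned its true level, these levels are at most $l$, and every active winner has level at least $l$. Let $p(t)$ be the vector that gives each frozen winner its level and gives $t$ to each active winner. The \emph{root} of a set $T$ is the value of $t$ at which $T$ is tight at $p(t)$:
\[
\rho(T)=\frac{c(T)-x^*(T\setminus A)}{|T\cap A|},\qquad\text{with }\rho(T)=\infty\text{ if }T\cap A=\emptyset .
\]

A call $\textsc{Fill}(l,u,\phi)$ turns a state valid at $l$ into one valid at $u$. It cuts its \emph{window} $[l,u)$ into at most five pieces and treats them from left to right. The argument $\phi$ is a vector of scores used by the duel strategy.

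\begin{algorithm}[ht]
\caption{Randomized water-filling (RWF)}\label{alg}
\textbf{Input:} access to $\WD$.\\
\textbf{Output:} the BLO outcome.
\begin{algorithmic}[1]
\State Query $\pi=0$ to obtain $W$ and $w(N)$; set $A\gets W$
\State Sample the groups of Section~\ref{sec:probe}; set $\phi_R\gets1$ for every group $R$
\State \Call{Fill}{$0,\ w(N)+1,\ \phi$} and output the assigned levels
\Statex
\Procedure{Fill}{$l,u,\phi$}\Comment{$\phi$ is passed by value}
\State Let $T$ be the answer at $p(u)$, and let $h$ be its violation
\If{$h=0$} \Return \EndIf
\State Draw a \emph{champion} group $R$ with probability proportional to $q_R\phi_R$
\State Independently draw a \emph{challenger} group $R'$ with probability $q_{R'}$
\State Let $S$ and $S'$ be the sets obtained by probing $R$ and $R'$
\State Set $\phi_{R'}\gets\frac32\phi_{R'}$ if $\rho(S')<\rho(S)$, and $\phi_{R'}\gets\max(1,\frac12\phi_{R'})$ otherwise
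\State Cut $[l,u)$ at those of $u-h,\ (l+u)/2,\ \rho(T),\ \rho(S)$ that lie in $(l,u)$
\For{each piece $[l',u')$, from left to right}
\State If $T$ or $S$ is tight at $p(l')$, freeze its active members at level $l'$
\State \Call{Fill}{$l',u',\phi$}
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

A call is \emph{idle} if $h=0$, and \emph{busy} otherwise. Its \emph{size} is the number of winners, frozen or not, whose levels lie in its window. Consider a busy call, and let $\lambda$ be the least level of an active winner when it starts. The call is \emph{productive} if at least two of its pieces contain levels, or if $\min(\rho(T),\rho(S))=\lambda$. Otherwise it is \emph{stalled}. Here and below, the roots used by a call are evaluated at its start. A \emph{segment} is a sequence of busy calls, each a child of the preceding one.

\begin{lemma}\label{lem:correct}
For all random choices, RWF terminates and returns $x^*$. It makes at most $2k$ productive calls, and every segment has at most $3k$ calls.
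\end{lemma}

It remains to count stalled calls. Those of small size can be counted without using randomness.

\begin{lemma}\label{lem:small}
For all random choices and every $M\ge2$, there are $O(k\log M)$ stalled calls of size at most $M$.
\end{lemma}

\subsection{Group Probe Subroutine}\label{sec:probe}

Let $M_j=k^{(3/4)^j}$, and let $J$ be the least integer with $M_J\le\Lambda^6$. Then $J=O(\log\log k)$. For each $j\in\{0,\dots,J-1\}$ we sample
\[
G_j=\lceil32\Lambda M_j^{1/4}\rceil
\]
independent \emph{groups of class $j$}. Such a group contains each winner independently with probability $1/(4M_j)$, and it has \emph{rate} $q_R=1/(JG_j)$. The rates sum to one, and there are at most $k$ groups.

To \emph{probe} a group $R$ in a call with window $[l,u)$ is to ask for the answer at
\[
p(l)+k(u-l)\mathbf 1_{R\cap A}.
\]
Suppose that one active member of $R$ has its level in the window and that the others lie far above it. The probe then returns a constraint of least slack at $p(l)$ among those containing that member.

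\begin{example}
Suppose that the next winner $i$ to be frozen has level in $(l,u)$ and bottleneck $\{i\}$. Newton's method, started at $u$, may visit many large violated sets before reaching $x_i^*$. A single probe of $R=\{i\}$ returns a set whose root is exactly $x_i^*$.
\end{example}

More generally, a winner near the front of the freezing order has a bottleneck with few active members. We will show that the roots obtained from a group isolating such a winner can be matched or improved in only a few stalled calls.

\subsection{Duel Strategy}

The algorithm does not know which group is useful, so it competes against all of them. A busy call \emph{beats} a group $R$ if its champion's root is at most the root that a probe of $R$ would give in that call. This is defined whether or not $R$ is actually probed. The scores ensure that every group is beaten in a constant fraction of the calls of every long segment.

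\begin{lemma}\label{lem:duel}
With probability $1-O(k^{-4})$, the following holds for every group $R$ and every segment. If $s$ calls of the segment beat $R$, then the segment has at most $4s+45(\ln k)/q_R$ calls.
\end{lemma}

Probes and duels together handle the whole range of sizes from $M_j^{3/4}$ to $M_j$ at linear cost.

\begin{lemma}\label{lem:large}
With probability $1-O(k^{-2})$, for every $j<J$ there are $O(k)$ stalled calls with size in $(M_{j+1},M_j]$.
\end{lemma}

Combining the three components gives the upper bound.

\begin{theorem}\label{thm:upper}
On every CA with $k$ winners, RWF returns the exact BLO outcome. In expectation, and with probability $1-O(k^{-2})$, it makes $O(k\log\log k)$ queries to $\WD$ and $O(k^2\log\log k)$ further arithmetic operations and random draws.
\end{theorem}

\section{A Matching Lower Bound}

We first construct hard lists of constraints and then realize them as auctions. A \emph{system} is an ordered list of constraints $x(T)\le c$ that begins with the empty constraint $x(\emptyset)\le0$. A query to a system is a real vector $x$. It is answered by the first constraint of maximum violation. A \emph{solution} is a feasible vector at which every coordinate has a bottleneck.

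Two devices make the systems hard. A sequence of \emph{veils} hides a small subproblem for a number of queries proportional to its size. The rest of the problem is then present in many independent \emph{copies}, and only the solution of the subproblem tells which copy matters. This prevents an algorithm from working on several subproblems at once.

\subsection{Construction of the Hard Systems}

Put $\kappa=4\Lambda$, so that $\binom{2\kappa}{\kappa}\ge k^4$. We define a random system $\mathcal G(U,K,\alpha,\mu)$ on disjoint sets $U$ and $K$, where $|K|=2\kappa$ and $|U\cup K|\le k$. It has a hidden \emph{key} $\omega\subseteq K$ of size $\kappa$ and a distinguished \emph{key constraint}.

The construction takes \emph{scales} one after another from the sequence $k^{-6},k^{-12},k^{-18},\dots$. A recursive invocation continues from the current place in the sequence. We require $\mu-\alpha$ to be at least the first scale used. Let $m=|U|$.

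\paragraph{Base case ($m<\kappa^{12}$).}
Take the next scale $\epsilon$ and choose $\omega$ uniformly. After the empty constraint, list $x_i\le\alpha$ for $i\in U$, then $x_e\le\mu$ for $e\in K$, and finally the key constraint $x(\omega)\le\kappa(\mu-\epsilon)$.

\paragraph{Recursive case ($m\ge\kappa^{12}$).}
Put $n=\lfloor m^{1/6}\rfloor$, $L=\lfloor n/30\rfloor$ and $\alpha_0=\alpha$. After the empty constraint, list the following parts. All random choices use fresh randomness.
\begin{enumerate}
\item \emph{Veils.} For $t=1,\dots,L$, take the next scale $\epsilon_t$. Choose $\theta_t$ uniformly from $\{k^{-3},2k^{-3},\dots,1\}$ and set $\alpha_t=\alpha_{t-1}-\theta_t\epsilon_t$. Put each subset of $U$ into a family $\mathcal S_t$ independently with probability $m^{-3t}$. Veil $t$ consists of the constraints
\[
x(S\cup H)\le\alpha_t|S|+\mu|H|\qquad(S\in\mathcal S_t,\ H\subseteq K).
\]
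\item \emph{Child.} Choose disjoint sets $Z,K',\{z\}\subseteq U$ uniformly, with $|Z|=n$ and $|K'|=2\kappa$. Take the next scale $\eta$ and list $\mathcal G(Z,K',\alpha_L-4\eta,\alpha_L-3\eta)$.
\item \emph{Balancing constraint.} Choose a uniformly random subset $Y\subseteq Z$ and list
\[
x(Y\cup\{z\})\le\Gamma,\qquad\text{where }\Gamma=(\alpha_L-4\eta)|Y|+\alpha_L-2\eta .
\]
\item \emph{Copies.} Let $U'=U\setminus(Z\cup K'\cup\{z\})$. For each $\kappa$-subset $\nu$ of $K'$, in a fixed order, generate an independent copy of $\mathcal G(U',K,\alpha_L,\mu)$. All copies use the same scales, which come after those of the child. List each constraint $x(T)\le c$ of copy $\nu$ in the \emph{padded} form
\[
x\bigl(T\cup Y\cup\{z\}\cup(K'\setminus\nu)\bigr)\le c+\Gamma+\kappa(\alpha_L-3\eta).
\]
\end{enumerate}
The \emph{true copy} is the one whose index $\nu$ is the child's key. The key of the whole system is the key of the true copy, and its key constraint is the padded key constraint of that copy.

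\begin{lemma}\label{lem:solution}
Let $\delta$ and $\epsilon$ be the first and last scales of $\mathcal G(U,K,\alpha,\mu)$. The system has a solution $x^*$ with
\[
x_i^*\in[\alpha-2\delta,\alpha]\ \ (i\in U),\qquad x_e^*=\mu-\epsilon\ \ (e\in\omega),\qquad x_e^*=\mu\ \ (e\in K\setminus\omega).
\]
The key is uniformly distributed, and it is independent of the list obtained by deleting the key constraint.
\end{lemma}

\subsection{Theoretical Analysis of the Hard Systems}

A \emph{strategy} is a possibly randomized rule for making adaptive queries. It knows $U,K,\alpha,\mu$ and the scales.

\begin{lemma}\label{lem:veil}
In the recursive case, fix any strategy. With probability $1-O(n^3(\log m)/m)$, for every $t\le L$ the $t$-th answer is the initial empty constraint or belongs to one of the veils $1,\dots,t$.
\end{lemma}

Let $\tau$ be the index of the first query answered by the key constraint, with $\tau=\infty$ if there is none. Let $Q(m)$ be the infimum of $\E\min(\tau,m^2)$ over all strategies and all allowed parameters with $|U|=m$. The costs of the veils, the child and the true copy add up.

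\begin{lemma}\label{lem:rec}
For $\kappa^{12}\le m\le k-2\kappa$ and $n=\lfloor m^{1/6}\rfloor$,
\[
Q(m)\ge\frac n{40}+Q(n)+Q(m-n-2\kappa-1).
\]
Consequently, $Q(k-2\kappa)=\Omega(k\log\log k)$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Suppose that a randomized algorithm accesses the bids only through $\WD$ and returns the exact BLO outcome with probability at least $2/3$, for every CA and every tie-breaking rule. Then, for some CA with $k$ winners and some tie-breaking rule, it makes $\Omega(k\log\log k)$ queries in expectation. The CA can be chosen to have $k$ items, $k$ single-minded winners and one loser, who may bid on exponentially many bundles.
\end{theorem}

\section{Conclusion}

In the truncated-bid oracle model, the randomized query complexity of the exact BLO outcome is $\Theta(k\log\log k)$. Compared with the guarantee for WF-CGS-CR, RWF lowers the number of queries from $O(k^2)$ to an expected $O(k\log\log k)$, and the additional work from $O(k^5)$ to an expected $O(k^2\log\log k)$. These results are asymptotic: we have not optimized the constants or run experiments. The lower bound does not apply to algorithms that inspect the bids directly or submit other kinds of bid profiles.

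\begin{thebibliography}{10}
\bibitem{BG} D.~Bertsekas and R.~Gallager. \emph{Data Networks}, 2nd edition. Prentice Hall, 1992.
\bibitem{Cheng} H.~Cheng, S.~Kong, Y.~Deng, C.~Liu, X.~Wu, B.~An and C.~Wang. Exploring leximin principle for fair core-selecting combinatorial auctions: Payment rule design and implementation. In \emph{IJCAI}, pages 2581--2588, 2023. arXiv:2312.06443.
\bibitem{DKNV} D.~Dadush, Z.~K. Koh, B.~Natura and L.~A. V\'egh. An accelerated Newton--Dinkelbach method and its application to two variables per inequality systems. \emph{Mathematics of Operations Research}, 48(4):1934--1958, 2023.
\bibitem{DR} R.~W. Day and S.~Raghavan. Fair payments for efficient allocations in public sector combinatorial auctions. \emph{Management Science}, 53(9), 2007.
\bibitem{Dink} W.~Dinkelbach. On nonlinear fractional programming. \emph{Management Science}, 13(7):492--498, 1967.
\bibitem{GUC} P.~Gajane, T.~Urvoy and F.~Cl\'erot. A relative exponential weighing algorithm for adversarial utility-based dueling bandits. In \emph{ICML}, 2015.
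\bibitem{LW} N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108(2), 1994.
\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Fast} R.~Niazadeh, J.~Hartline, N.~Immorlica, M.~R. Khani and B.~Lucier. Fast core pricing for rich advertising auctions. \emph{Operations Research}, 70(1), 2022. arXiv:1610.03564.
\bibitem{Radzik} T.~Radzik. Newton's method for fractional combinatorial optimization. In \emph{FOCS}, 1992.
\end{thebibliography}

\appendix

\section{Proofs for the Preliminaries}

\begin{proof}[Proof of Lemma~\ref{lem:bottleneck}]
Start from zero and raise all coordinates at the same rate, stopping the members of a set as soon as it is tight. The result is a core vector at which every winner has a bottleneck.

It remains to show that any such vector $x$ is better in the leximin order than any other core vector $y$. Let $\zeta$ be the least value of $\min(x_i,y_i)$ over the coordinates where they differ. Suppose that $x_i=\zeta<y_i$ for some $i$. Then the bottleneck of $i$ contains some $j$ with $y_j<x_j\le\zeta$, contradicting the choice of $\zeta$. So $x_i>\zeta$ wherever the vectors differ. Hence they have the same entries below $\zeta$, and $y$ has more entries equal to $\zeta$.
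\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Extend $x$ by zero to the losers and query it. Let $w_x$ and $B$ be the output. For every $S\subseteq N$, an optimal allocation to $S$ shows that $w_x\ge w(S)-x(S)$. Also $w_x\le w(B)-x(B)$. Thus $B$ maximizes $w(S)-x(S)$, and it remains a maximizer when all losers are added to it. For $T\subseteq W$,
\[
w(N\setminus T)-x(N\setminus T)=x(T)-c(T)+w(N)-x(W).
\]
Hence $T=W\setminus B$ has maximum violation, and $c(T)=w(N)-w_x-x(W\setminus T)$.
\end{proof}

\section{Proofs for the Algorithm}

\subsection{Basic Properties and Proof of Lemma~\ref{lem:correct}}

Suppose the state is valid at $l$, and let $\lambda$ be the least active level ($\lambda=\infty$ if $A=\emptyset$). Since $x^*$ is in the core, for all $T$ and $t$,
\begin{equation}\label{eq:viol}
p(t)(T)-c(T)\le\sum_{i\in T\cap A}(t-x_i^*),
\end{equation}
with equality if $T$ is tight at $x^*$. It follows that every root is at least $\lambda$, and that the active members of a set tight at $p(l)$ have level $l$. Moreover, $p(u)$ is in the core if $u\le\lambda$. If $u>\lambda$, the bottleneck of an active winner of level $\lambda$ has violation at least $u-\lambda$ at $p(u)$.

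By induction on the execution, every call therefore starts in a state valid at $l$, and leaves a state valid at $u$ if it returns. A call is busy exactly when $\lambda<u$. In particular, every busy window contains a level.

For a busy call $v$, we write $l_v,u_v,h_v,T_v,S_v,A_v,\lambda_v$ for the corresponding objects at its start. Let $n_v$ be its size, $d_v=u_v-l_v$ its \emph{width}, and $a_v=|T_v\cap A_v|\in\{1,\dots,k\}$ its \emph{slope}. Then $\rho(T_v)=u_v-h_v/a_v$. The preceding remarks and \eqref{eq:viol} give
\begin{equation}\label{eq:h}
u_v-\lambda_v\le h_v\le n_v(u_v-\lambda_v).
\end{equation}
The midpoint cut makes the width of every child at most $d_v/2$.

\begin{lemma}\label{lem:facts}
Let $v$ be a busy call.
\begin{enumerate}
\item[(a)] If $v$ is stalled, all levels in its window lie in one piece. This piece has width at most $h_v$ and right end at most $\min(\rho(T_v),\rho(S_v))$. It contains the windows of all busy proper descendants of $v$.
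\item[(b)] If $v$ is stalled and $v'$ is a busy proper descendant, then $h_{v'}/h_v+a_{v'}/a_v\le1$. In particular, $a_{v'}<a_v$.
\item[(c)] If $v'$ is a busy descendant with $u_v-u_{v'}\ge d_{v'}$, then $a_{v'}<2n_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The piece in question contains $\lambda_v$. Both roots exceed $\lambda_v$, while $u_v-h_v\le\lambda_v$ by \eqref{eq:h}. Each of these three numbers is a cut point if it lies in $(l_v,u_v)$. This gives both bounds. The last assertion holds because busy windows contain levels.

(b) The first query point of $v$ is coordinatewise at least that of $v'$. On $A_{v'}$ it is larger by $u_v-u_{v'}$, which is at least $h_v/a_v$ by (a). So $T_{v'}$ has violation at least $h_{v'}+a_{v'}h_v/a_v$ at the first query point of $v$. This violation is at most $h_v$.

(c) By \eqref{eq:viol}, the sum of $u_{v'}-x_i^*$ over $T_{v'}\cap A_{v'}$ is positive. At most $n_v$ terms have $x_i^*<u_v$, and each of them is at most $d_{v'}$. Every other term is at most $-d_{v'}$, so there are fewer than $n_v$ other terms.
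\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
A call with levels in two pieces separates two consecutive levels, and each such pair is separated only once. There are thus fewer than $k$ such calls.

If $\min(\rho(T_v),\rho(S_v))=\lambda_v$, then $\lambda_v$ is the left end of a piece. The calls on all earlier pieces are idle, and on reaching this piece $v$ itself freezes a winner. There are at most $k$ such calls.

By Lemma~\ref{lem:facts}(b), a segment has at most $k$ stalled calls, and hence at most $3k$ calls in all. The recursion is therefore finite. It ends in a state valid at $w(N)+1$. All levels are at most $w(N)$, so every winner has been frozen at its true level.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:small}}

We first count stalled calls with $n_v\le M$ and $a_v\ge2n_v$. A stalled call has at most one busy child, so the stalled calls split into maximal segments. Each begins at the initial call or at a child of a productive call. There are therefore $O(k)$ of them.

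Let $v_0,v_1,\dots$ be one of these segments. Its windows contain the same levels, and so have the same size $n$. By Lemma~\ref{lem:facts}(a) and \eqref{eq:h}, for $r\ge1$,
\[
d_{v_r}\le2^{1-r}n(u_{v_0}-\lambda_{v_0}).
\]
For $r\ge2+\log_2n$ this is at most $(u_{v_0}-\lambda_{v_0})/2$. Since $u_{v_r}\le\lambda_{v_0}+d_{v_r}$, we then have $u_{v_0}-u_{v_r}\ge d_{v_r}$, and Lemma~\ref{lem:facts}(c) gives $a_{v_r}<2n$. The first count is thus $O(k\log M)$.

Next consider the busy calls with size in $[2^r,2^{r+1})$. Such a window cannot contain two disjoint windows of this kind. These calls therefore form segments whose top windows are disjoint, and there are at most $k/2^r$ of these segments. On each of them, the stalled calls with $a_v<2n_v$ have distinct slopes below $2^{r+2}$. This gives at most $4k$ calls for each $r$. Summing over $0\le r\le\log_2M$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:duel}}

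Condition on the groups and fix a level. The busy calls whose windows contain it form a segment of at most $3k$ calls, which we call its \emph{path}. Every segment is part of the path of some level. Because $\phi$ is passed by value, each call on the path receives the scores produced by the preceding one.

At the start of a call, the root $\rho_R$ that a probe of $R$ would give is determined for every group $R$. Let $\Phi=\sum_R\phi_R$ and $D=\sum_Rq_R\phi_R$. The challenger's score changes by $\phi_{R'}/2$ if it is not beaten, and by at most $(1-\phi_{R'})/2$ if it is. The conditional expected change of $\Phi$ is therefore at most
\[
\frac12+\frac1{2D}\sum_{R,R'}q_R\phi_R\,q_{R'}\phi_{R'}\bigl(\mathbf 1[\rho_{R'}<\rho_R]-\mathbf 1[\rho_{R'}\ge\rho_R]\bigr)\le\frac12,
\]
where the inequality follows by exchanging $R$ and $R'$. Keep $\Phi$ constant after the path ends. Then $\E\Phi\le3k$ at each of the first $3k$ positions. By Markov's inequality and a union bound over levels and positions, with probability $1-O(k^{-4})$ no score ever exceeds $k^7$.

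Now fix a level, a group $R$ and an interval $I\subseteq\{1,\dots,3k\}$. For the $t$-th call on the path, define
\[
X_t=\begin{cases}3/2&\text{if $R$ is the challenger and is not beaten},\\1/2&\text{if $R$ is the challenger and is beaten},\\1&\text{otherwise},\end{cases}
\qquad
Y_t=\begin{cases}-1&\text{if $R$ is beaten},\\1/3&\text{otherwise}.\end{cases}
\]
After the path ends, set $X_t=1$ and $Y_t=0$. Given the past and the champion of a call, the expectation of $X_t^{-1}e^{q_RY_t}$ is either $(1+q_R)e^{-q_R}$ or $(1-q_R/3)e^{q_R/3}$. Both are at most $1$. By Markov's inequality, with probability at least $1-k^{-8}$,
\[
\exp\Bigl(q_R\sum_{t\in I}Y_t\Bigr)\le k^8\prod_{t\in I}X_t .
\]
There are $O(k^4)$ choices of level, group and interval, so these inequalities all hold with probability $1-O(k^{-4})$.

The $t$-th call multiplies $\phi_R$ by at least $X_t$. When all scores lie in $[1,k^7]$, we thus have $\prod_{t\in I}X_t\le k^7$, and so $\sum_{t\in I}Y_t\le15(\ln k)/q_R$. If $s$ calls of a segment beat $R$, then at most $3s+45(\ln k)/q_R$ do not. \qed

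\subsection{Proof of Lemma~\ref{lem:large}}

Fix $j<J$, and put $M=M_j$ and $m=M^{3/4}=M_{j+1}$. Since $M>\Lambda^6$, we have $\Lambda\le m$, and every group of class $j$ satisfies
\begin{equation}\label{eq:regret}
(\ln k)/q_R=O(\Lambda^3M^{1/4})=O(m).
\end{equation}

\paragraph{Step 1: checkpoints and good groups.}
Set $t_0=-\infty$. Given $t_{g-1}$, let $t_g$ be the least level for which
\[
C_g=\{i:t_{g-1}<x_i^*\le t_g\}
\]
has at least $m$ members. Let $t_{\bar g}$ be the last \emph{checkpoint} defined in this way. Put $t_{\bar g+1}=\infty$, and let $C_{\bar g+1}$ consist of the remaining winners. Each open interval $(t_{g-1},t_g)$ contains the levels of fewer than $m$ winners. For $1\le g\le\bar g$, let $B_g=|C_g|+|C_{g+1}|$. Then $B_g\ge m$ and $\sum_gB_g\le2k$.

Order the winners by level, with ties in a fixed order. Let $W_g$ consist of the first $\lfloor2M\rfloor$ winners with level above $t_{g-1}$, or all of them if there are fewer. Call a group $R$ \emph{good for $g$} if $R\cap W_g$ is a single winner and that winner is in $C_{g+1}$.

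The sets $C_g$ and $W_g$ depend only on the auction. If $g<\bar g$ and $C_{g+1}\subseteq W_g$, a group of class $j$ is good for $g$ with probability at least
\[
m\cdot\frac1{4M}\Bigl(1-\frac{2M}{4M}\Bigr)=\frac{M^{-1/4}}8 .
\]
The probability that none is good is then at most $e^{-4\Lambda}\le k^{-4}$. With probability $1-O(k^{-2})$, good groups therefore exist for all such $j$ and $g$, and the conclusion of Lemma~\ref{lem:duel} holds. Assume this from now on.

\paragraph{Step 2: reduction to segments.}
Every window of size greater than $m$ contains a checkpoint. Let $\Pi_g$ consist of the busy calls with size in $(m,M]$ whose windows contain $t_g$ but not $t_{g-1}$. These sets partition the busy calls with size in $(m,M]$. Each $\Pi_g$ is a segment, since the windows containing $t_g$ are nested. Let $P_g$ be its number of productive calls. As $\sum_gP_g\le2k$, it suffices to show that $\Pi_g$ has $O(B_g+P_g)$ stalled calls.

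Fix $g$ and write $B=B_g$. Split $\Pi_g$ into an \emph{upper part}, whose windows contain $t_{g+1}$, and a \emph{lower part}, whose windows do not. A part without stalled calls needs no argument. In each other part, let $v_0$ be the first stalled call. Say that a call $v$ of that part is \emph{clear} if it is at least $2\Lambda+2$ generations below $v_0$. Only $O(\Lambda)=O(B)$ stalled calls are not clear.

For a clear call $v$, Lemma~\ref{lem:facts}(a) and the halving of widths give $d_v\le h_{v_0}/(2k^2)$ and $u_{v_0}-u_v\ge h_{v_0}/k$. Together with Lemma~\ref{lem:facts}(c), this yields
\begin{equation}\label{eq:clear}
u_{v_0}-u_v\ge2kd_v\qquad\text{and}\qquad a_v<2n_{v_0}.
\end{equation}
In the lower part $n_{v_0}\le B$. Its clear stalled calls have distinct slopes, so there are fewer than $2B$ of them. It remains to treat the upper part.

\paragraph{Step 3: probing a good group.}
In the upper part, $t_{g-1}<l_{v_0}\le t_g$ and $t_{g+1}<u_{v_0}$. Fewer than $m+M\le2M$ winners have levels in $(t_{g-1},u_{v_0})$, so all of them are in $W_g$. In particular, $g<\bar g$, $C_g\cup C_{g+1}\subseteq W_g$ and $B\le2M$. Choose a group $R$ of class $j$ that is good for $g$. Write $R\cap W_g=\{i^*\}$ and $\xi=x_{i^*}^*$.

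Let $v$ be a clear call. Since $l_v\le t_g<\xi<u_v$, the winner $i^*$ is active. By \eqref{eq:clear}, every other active member of $R$ has level at least $u_{v_0}\ge l_v+2kd_v$. The slack of a set $T$ at $p(l_v)$ is
\[
\sigma_v(T)=c(T)-\sum_{i\in T}\min(x_i^*,l_v)\ \ge\ \sum_{i\in T\cap A_v}(x_i^*-l_v),
\]
and its violation in a probe of $R$ is $kd_v|T\cap R\cap A_v|-\sigma_v(T)$.

The active members of the bottleneck of $i^*$ lie in $C_g\cup C_{g+1}$. This bottleneck thus has slack at most $B(\xi-l_v)<kd_v$, so its violation is positive. A set missing $R\cap A_v$ has violation at most zero. So does a set with $s\ge1$ members of $(R\cap A_v)\setminus\{i^*\}$, because $(s+1)kd_v-2skd_v\le0$.

The probe of $R$ would therefore return a set $S_v^*$ whose only member in $R\cap A_v$ is $i^*$. Comparing violations gives
\begin{equation}\label{eq:probe}
\sigma_v(S_v^*)=\min_{T\ni i^*}\sigma_v(T)\le B(\xi-l_v).
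\end{equation}

\paragraph{Step 4: few stalled calls beat the good group.}
Let $v_1,\dots,v_s$ be the clear stalled calls of the upper part, in order. Abbreviate the subscript $v_r$ to $r$, and put $\beta_r=|S_r^*\cap A_r|\ge1$. We have $2M>a_1>\dots>a_s$.

Call $r$ \emph{flat} if $r<s$, $a_r\ge2m$ and $a_r-a_{r+1}\le M^{1/4}$. At most $1+2m+2M/M^{1/4}=4m+1$ indices are not flat. For a flat index, Lemma~\ref{lem:facts}(b) gives
\begin{equation}\label{eq:flat}
h_{r+1}\le h_r\,\frac{a_r-a_{r+1}}{a_r}\le\frac{h_r}{2\sqrt M}.
\end{equation}
Call $r$ \emph{marked} if $v_r$ beats $R$ and $r+1,\dots,r+4$ are flat. All but $O(m)$ of the indices at which $R$ is beaten are marked.

Let $r$ be marked, and let $e=\rho(S_r^*)-\xi$, with the root evaluated in $v_r$. Since $v_r$ is stalled and beats $R$, Lemma~\ref{lem:facts}(a) gives $\xi<u_{r+1}\le\xi+e$. In particular $e>0$. By the definition of a root,
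\begin{equation}\label{eq:slack}
\sigma_r(S_r^*)=\beta_r(\xi-l_r)+\beta_re,
\end{equation}
so \eqref{eq:probe} implies $\beta_r<B$.

The call $v_{r+1}$ is also stalled, so $\xi<u_{r+1}-h_{r+1}/a_{r+1}$. Hence $h_{r+1}<2Me$. Four applications of \eqref{eq:flat} give $h_{r+5}<e/(8M)$. For every index $r'\ge r+6$, Lemma~\ref{lem:facts}(a) and \eqref{eq:probe} now give
\[
\sigma_{r'}(S_{r'}^*)\le Bd_{r'}\le Bh_{r+5}<e .
\]
Using the minimality in \eqref{eq:probe} and then the definition of slack, we obtain
\[
\sigma_r(S_r^*)\le\sigma_r(S_{r'}^*)\le\sigma_{r'}(S_{r'}^*)+(l_{r'}-l_r)|S_{r'}^*\cap A_r|<e+(\xi-l_r)|S_{r'}^*\cap A_r|.
\]
Comparison with \eqref{eq:slack} shows that $|S_{r'}^*\cap A_r|>\beta_r$.

Define the integer potential $\psi_r=\beta_r+|A_1\setminus A_r|$. For marked $r$ and $r'\ge r+6$, we conclude that
\[
\psi_{r'}\ge|S_{r'}^*\cap A_r|+|A_1\setminus A_r|>\psi_r .
\]
Since $A_1\setminus A_r\subseteq C_g$, a marked index has $1\le\psi_r\le2B$. Along every sixth marked index the potential strictly increases, so at most $12B$ indices are marked. Thus $O(B)$ clear stalled calls beat $R$.

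\paragraph{Step 5: counting the upper part.}
The clear calls of the upper part form a segment, and at most $P_g+O(B)$ of them beat $R$. By Lemma~\ref{lem:duel} and \eqref{eq:regret}, this segment has $O(P_g+B)$ calls, as required. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Correctness is Lemma~\ref{lem:correct}. Each call makes at most three queries, has at most five children, and performs $O(k)$ other operations. Sampling the groups takes $O(k^2)$ operations. It is therefore enough to count busy calls.

There are at most $2k$ productive calls. By Lemma~\ref{lem:small}, there are $O(k\log\log k)$ stalled calls of size at most $\Lambda^6$. By Lemma~\ref{lem:large}, with probability $1-O(k^{-2})$ there are $O(kJ)=O(k\log\log k)$ other stalled calls. On the remaining event, Lemma~\ref{lem:small} with $M=k$ still applies, so that event contributes $o(1)$ to the expected number of calls. \qed

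\section{Proofs for the Lower Bound}

\subsection{Proof of Lemma~\ref{lem:solution}}

We use induction on $m$. In the base case, take $x_i^*=\alpha$ on $U$ and the stated values on $K$. The key constraint is a bottleneck for its members, and singleton constraints are bottlenecks for all other coordinates. The claim about the key is immediate.

In the recursive case, use the child's solution on $Z\cup K'$ and the true copy's solution on $U'\cup K$. Set $x_z^*=\Gamma-x^*(Y)$. Let $\epsilon'$ be the last scale of the child, and let $\delta'=k^{-6}\epsilon'$ be the first scale of the copies. By induction, the coordinates have the following ranges:
\[
Z\cup K':\ [\alpha_L-5\eta,\ \alpha_L-3\eta],\qquad z:\ [\alpha_L-2\eta,\ \alpha_L-\eta],\qquad U':\ [\alpha_L-2\delta',\ \alpha_L].
\]
On $K$ they have the stated values, which are at least $\alpha$. In particular, $x_i^*\in[\alpha-2\delta,\alpha]$ on $U$.

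The veils are satisfied because $x^*\le\alpha_L$ on $U$ and $x^*\le\mu$ on $K$. The child's constraints are satisfied, and the balancing constraint is tight. For the true copy, padding adds the same amount to both sides at $x^*$. Its constraints thus remain satisfied, and its tight constraints remain tight.

For any other copy $\nu$, the set $K'\setminus\nu$ meets the child's key, so padding adds slack at least $\epsilon'$. The solution of this copy differs from that of the true copy by at most $2\delta'$ in each coordinate. Since $2k\delta'<\epsilon'$, its padded constraints are satisfied too.

The child supplies bottlenecks for $Z\cup K'$, and the balancing constraint is a bottleneck for $z$. The padded bottlenecks of the true copy serve $U'\cup K$, because every padding coordinate is smaller than every coordinate in $U'\cup K$. So $x^*$ is a solution.

Finally, condition on everything except the true copy, including its index. That copy still has the distribution $\mathcal G(U',K,\alpha_L,\mu)$, and the claim about the key follows by induction. \qed

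\medskip
The ranges above also show that, for every $1\le t\le L$,
\begin{equation}\label{eq:close}
x_i^*\ge\alpha_t-6k^{-6}\epsilon_t\quad(i\in U),\qquad x_e^*\ge\mu-k^{-6}\epsilon_t\quad(e\in K).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:veil}}

Consider the \emph{ideal run}, in which the $t$-th query is answered using only the initial empty constraint and veils $1,\dots,t$. Call all other constraints \emph{later}. The real run agrees with the ideal run until some later constraint is strictly more violated than the ideal answer. Since $L\le n$, it suffices to bound the probability of this event at a given step $t\le L$ of the ideal run by $O(n^2(\log m)/m)$.

The query $x$ at step $t$ is independent of $\theta_t$, of $\mathcal S_t,\dots,\mathcal S_L$, and of $(Z,K',z,Y)$. Condition on $x$. Put $\gamma=k^{-3}\epsilon_t$ and $y_i=x_i-\alpha_t$ for $i\in U$. For each $i$, at most two values of $\theta_t$ give $|y_i|<\gamma$. Except with probability $2m/k^3\le2/m$, we thus have $|y_i|\ge\gamma$ for all $i\in U$. Condition on such a value of $\theta_t$.

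Define
\[
P=\{i\in U:y_i>0\},\qquad\|E\|=\sum_{i\in E}|y_i|\quad(E\subseteq U),\qquad V=y(P)+\sum_{e\in K}\max(x_e-\mu,0).
\]
For $S\subseteq U$ we have $y(S)=y(P)-\|S\triangle P\|$. Let $r$ be the $m^{3t+1}$-th smallest of the numbers $\|E\|$, counted with multiplicity. It exists because $m^{3t+1}\le m^{n/10+1}\le2^m$. Except with probability $(1-m^{-3t})^{m^{3t+1}}\le e^{-m}$, some $S\in\mathcal S_t$ has $\|S\triangle P\|\le r$. In that case the ideal answer has violation at least $\max(0,V-r)$.

Every constraint $x(T)\le c$ satisfies $c\ge x^*(T)$. By \eqref{eq:close}, its violation is at most
\begin{equation}\label{eq:later}
y(T\cap U)+\sum_{e\in T\cap K}(x_e-\mu)+\gamma\ \le\ V-\|(T\cap U)\triangle P\|+\gamma .
\end{equation}
A later constraint can therefore exceed the ideal answer only if $(T\cap U)\triangle P$ belongs to
\[
\mathcal E=\{E\subseteq U:\|E\|<r+\gamma\}.
\]
This family is closed under taking subsets. Deleting an element from a nonempty member gives a set $E$ with $\|E\|<r$, and there are fewer than $m^{3t+1}$ such sets. Hence
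\[
|\mathcal E|\le m^{3t+2}\le m^{n/10+2}.
\]
We treat the three kinds of later constraints in turn.

\emph{Later veils.} The probability that some $S\in\mathcal S_{t'}$ with $t'>t$ has $S\triangle P\in\mathcal E$ is at most $\sum_{t'>t}m^{3t+2-3t'}\le2/m$.

\emph{Copies.} Every padded constraint has $T\cap Z=Y$. It can exceed the ideal answer only if $E=Y\triangle(P\cap Z)$ lies in $\mathcal E$. The set $E$ is a uniformly random subset of the random set $Z$. By Hoeffding's inequality, $|E|<n/4$ with probability at most $e^{-n/8}$. Given $|E|=s\in[n/4,n]$, it is uniform among $\binom ms\ge(m/n)^{n/4}\ge m^{5n/24}$ sets. Therefore
\[
\Pr[E\in\mathcal E]\le e^{-n/8}+m^{n/10+2-5n/24}=O(1/m).
\]

\emph{Child and balancing constraint.} These constraints have $T\subseteq Z^+=Z\cup K'\cup\{z\}$, where $|Z^+|\le2n$. If $P\cap Z^+=\emptyset$, their violations are at most zero: this is clear for empty $T$, and otherwise follows from the first bound in \eqref{eq:later}.

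If $T\triangle P\in\mathcal E$, then $2^{|T\triangle P|}\le|\mathcal E|\le m^n$, and hence $|P|\le2n+n\log_2m$. So these constraints can exceed the ideal answer only if $P$ is this small and meets $Z^+$. The probability of that is at most $2n(2n+n\log_2m)/m$.

The failure probabilities sum to $O(n^2(\log m)/m)$, as required. \qed

\subsection{Proof of Lemma~\ref{lem:rec}}

The answer of a concatenated list is determined by the answers of its parts. Padding adds the same amount to all violations within a copy. Someone who knows all parts but one can therefore answer a query to the whole system with one query to the unknown part.

Fix a strategy and put $m'=m-n-2\kappa-1$. Let $\tau_1$ be the index of the first query answered by the child's key constraint, or $L+n^2$ if that is smaller.

\paragraph{Cost of the veils and the child.}
Consider the run in which the first $L$ queries are answered as in the ideal run, and all further queries are answered by the whole system. Condition on all random choices of the construction other than those inside the child. This fixes every copy, though not which one is true. The child still has the distribution $\mathcal G(Z,K',\alpha_L-4\eta,\alpha_L-3\eta)$, and the first $L$ answers do not depend on it.

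The further queries thus form a strategy against the child, so $\E\tau_1\ge L+Q(n)$ in this run. By Lemma~\ref{lem:veil}, it differs from the real run with probability $O(n^3(\log m)/m)$. Since $(L+n^2)\cdot O(n^3(\log m)/m)\le1$ for large $k$, the real run satisfies
\begin{equation}\label{eq:first}
\E\tau_1\ge L+Q(n)-1 .
\end{equation}

\paragraph{Cost of the true copy.}
Delete the child's key constraint from the system. By Lemma~\ref{lem:solution}, the resulting list is independent of the child's key. The first $L+n^2\le k^2$ answers on this list come from at most $k^2$ copies, while the true copy is uniform among at least $k^4$. The real run agrees with this run until the child's key constraint is returned. Hence, with probability at least $1-k^{-2}$, none of the first $\tau_1$ real answers comes from the true copy.

Now consider a hybrid run. The true copy is omitted until the child's key constraint has been returned or $L+n^2$ queries have been made, and it is restored afterwards. Let $\tau_2$ be the number of queries after the restoration, up to and including the first one answered by the key constraint of the whole system.

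Conditional on everything except the true copy, that copy has the distribution $\mathcal G(U',K,\alpha_L,\mu)$, and the hybrid run before the restoration does not depend on it. Thus $\E\min(\tau_2,m'^2)\ge Q(m')$.

With probability at least $1-k^{-2}$ the hybrid and real runs coincide, and then $\tau=\tau_1+\tau_2$. Since $L+n^2+m'^2\le m^2\le k^2$,
\[
\E\min(\tau,m^2)\ge\E\tau_1+\E\min(\tau_2,m'^2)-1 .
\]
Together with \eqref{eq:first} and $L-2\ge n/40$, this proves the recurrence.

\paragraph{Solving the recurrence.}
We show by induction on the integer $s\ge0$ that
\[
Q(m)\ge\frac s{40}\Bigl(1-\frac1\kappa\Bigr)^sm\qquad\text{whenever }\kappa^{24\cdot13^s}\le m\le k-2\kappa .
\]
The case $s=0$ is trivial. For $s\ge1$, apply the recurrence repeatedly to its last term until the argument falls below $\sqrt m$. The child sizes $n_1,n_2,\dots$ that appear satisfy
\[
n_i\ge\lfloor m^{1/12}\rfloor\ge m^{1/13}\ge\kappa^{24\cdot13^{s-1}},\qquad\sum_i(n_i+2\kappa+1)\ge m-\sqrt m .
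\]
Hence $\sum_in_i\ge(1-1/\kappa)m$. Applying the induction hypothesis in $Q(m)\ge\sum_i(n_i/40+Q(n_i))$ proves the claim.

For $m=k-2\kappa$, the largest allowed $s$ is $\Theta(\log\log k)$. It satisfies $(1-1/\kappa)^s\ge1/2$, so $Q(k-2\kappa)=\Omega(k\log\log k)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Partition $\{1,\dots,k\}$ into $U$ and $K$ with $|K|=2\kappa$, and draw $\mathcal G(U,K,1,2)$ starting from the scale $k^{-6}$. Its solution has coordinates in $[1/2,2]$. Every listed constraint $x(S)\le c$ has $|S|/2\le c\le2|S|$.

\paragraph{The auction.}
There are items $1,\dots,k$ and bidders $0,1,\dots,k$. Bidder $i\ge1$ wants only item $i$ and bids $3$ for it. Bidder $0$ bids $3|S|-c$ for each listed set $S$, where $c$ is the least right-hand side listed for $S$, and bids zero for other bundles. Since $c>0$ for nonempty $S$, the unique optimal allocation gives item $i$ to bidder $i$. So $W=\{1,\dots,k\}$, and for $T\subseteq W$,
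\[
w(N)-w(N\setminus T)=\min_{(S,c)\text{ listed}}\bigl(c+3|T\setminus S|\bigr).
\]
The solution $x^*$ of the system satisfies these core constraints, and each of its tight listed sets is tight in the core. By Lemma~\ref{lem:bottleneck}, $x^*$ is the BLO outcome. By Lemma~\ref{lem:solution}, it determines the key.

Given a truncation vector $\pi$, put $x_i=\min(\pi_i,3)$ for $i\ge1$, and let $(S,c)$ be the system's answer at $x$. The maximum truncated welfare is
\[
3k-x(W)+\max\bigl(0,\ x(S)-c-\pi_0\bigr).
\]
It is attained by giving $S$ to bidder $0$ if $x(S)-c>\pi_0$, giving bidder $0$ nothing otherwise, and giving every remaining item $i$ to bidder $i$. This defines a valid oracle $\WD$, each of whose outputs is computed from one query to the system.

\paragraph{The query bound.}
Suppose that the algorithm makes at most $q$ expected queries on each of these auctions. Fix the list with its key constraint deleted, and run the algorithm on that list using the same simulation. There is at most one key whose values on $K$ it outputs with probability greater than $1/2$. By Lemma~\ref{lem:solution}, the actual key is this exceptional one with probability at most $k^{-4}$.

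For any other key, the algorithm produces the correct outcome with probability at most $1/2$ on the shortened list and at least $2/3$ on the full list. The two runs agree until the key constraint is returned. On the full list, that constraint is therefore returned with probability at least $1/6$. Repeating the algorithm with fresh randomness finds it after at most $6q$ expected queries. This repetition is a strategy, so
\[
Q(k-2\kappa)\le6q+k^2\cdot k^{-4}.
\]
Lemma~\ref{lem:rec} now gives $q=\Omega(k\log\log k)$. \qed

\end{document}
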